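# Exact Minimax Rates for Agnostic Learning with Sample Compression Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case excess risk of agnostic learning with a compression scheme of size $k$ is known up to constant factors. We determine it up to a factor $1+o(1)$, and do the same for uniform convergence. When $k=o(n)$, both quantities are asymptotic to $\sqrt{k\ln(n/k)/(2n)}$, and the lower bound holds against all learning algorithms. Our general formula also covers $k$ proportional to $n$ and every noise level from $1/n$ to $1$. At low noise, unrestricted learners outperform compression functions, and for $k=o(n)$ we find their exact asymptotic rate as well.

## 1 Introduction

A classifier that can be rebuilt from $k$ of its $n$ training examples can be tested on the other $n-k$. A union bound over the retained examples turns this observation into a generalization guarantee (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). The argument extends to noisy data (Graepel et al., 2005; Langford, 2005), and gives better bounds when the noise is small (Gottlieb and Kontorovich, 2015).

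It is natural to ask how much the union bound gives away. In the realizable case, Floyd and Warmuth (1995) showed that the resulting order $k\log(n/k)/n$ is correct. In the agnostic case, Hanneke and Kontorovich (2019) proved that the worst-case excess risk has order

$$\sqrt{\frac{k\ln(n/k)}{n}} \tag{1}$$

once $n/k$ exceeds a large constant. Their proof gives a coefficient of about $0.0014$, whereas the standard upper bound gives $\sqrt2$. Their lower bound uses error rates close to $1/2$, and is stated for learners whose output is a reconstruction.

Subsequent work obtained better guarantees for *stable* schemes (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023; Garatti and Campi, 2026). For VC classes, Kontorovich and Pinelis (2016) studied the constant in the lower bound, and Mathiasen et al. (2026) determined the dependence on the noise level up to constants. For general compression schemes, we know of no agnostic lower bound stronger than (1).

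Our main result (Section 2) replaces (1) by an asymptotic equality with an explicit error term. It applies at every noise level $\tau\ge1/n$ and whenever $k/n$ is bounded away from $1$. In particular, the coefficient in (1) is $1/\sqrt2$ when $k=o(n)$. We then allow arbitrary learners. For $k=o(n)$ their rate has order

$$\sqrt{\frac{\tau k\ln(n/k)}{n}}+\frac{k\ln(n/k)}{n},$$

so no algorithm removes the logarithm at any of these noise levels. Here too we determine the leading constant, which at low noise is smaller than the one for compression functions. Section 3 gives the corresponding results for order-dependent schemes.

## 2 Order-Independent Compression Schemes

We use the model of Hanneke and Kontorovich (2019). Let $\mathcal X$ be a measurable space with measurable singletons. A *reconstruction function* $\rho$ of size $k$ maps each multiset of at most $k$ elements of $\mathcal X\times\{0,1\}$ to a classifier. We assume that $\rho(S)(x)$ is jointly measurable. A *compression function* $\kappa$ selects a submultiset of at most $k$ elements from a sample.

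Let $Z=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be drawn i.i.d. from $P$. Write $R(h)$ and $\hat R(h)$ for the true and empirical error rates of $h$. For $I\subseteq[n]$ with $|I|\le k$, put

$$h_I=\rho(\{Z_i:i\in I\}),\qquad R^*=\min_{|I|\le k}R(h_I).$$

We call $\mathbf E R^*$ the *noise level*, and define

$$\mathcal E_{\rm ag}(n,k,\tau)=\sup_\rho\,\inf_\kappa\sup_{P:\,\mathbf ER^*\le\tau}\mathbf E\big[R(\rho(\kappa(Z)))-R^*\big],$$

$$\mathcal E_{\rm uc}(n,k)=\sup_{\rho,P}\ \mathbf E\max_{|I|\le k}|\hat R(h_I)-R(h_I)|.$$

An empty supremum is zero. The quantities shown by Hanneke and Kontorovich to have order (1) are $\mathcal E_{\rm ag}(n,k,1)$ and $\mathcal E_{\rm uc}(n,k)$. Define $\mathcal E_{\rm all}(n,k,\tau)$ like $\mathcal E_{\rm ag}(n,k,\tau)$, but with the infimum over all randomized algorithms, which may output any classifier. Thus $\mathcal E_{\rm all}\le\mathcal E_{\rm ag}$.

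Let $H$ be the binary entropy and $\mathrm{kl}(q\|p)$ the relative entropy of Bernoulli distributions, both in nats. In this section,

$$\alpha=k/n,\qquad\lambda=H(\alpha),\qquad L=n\lambda.$$

The rate is described by the function

$$\Psi_\alpha(\lambda,\tau)=\max\Big\{p-(1-\alpha)q:\ 0\le q\le p\le1,\ \ (1-\alpha)q\le\tau,\ \ (1-\alpha)\,\mathrm{kl}(q\|p)\le\lambda\Big\}.$$

**Theorem 1.** *Fix $a\in(0,1)$ and let $\mathcal X$ be infinite. As $n\to\infty$, uniformly over $1\le k\le an$ and $1/n\le\tau\le1$,*

$$\mathcal E_{\rm ag}(n,k,\tau)=\left(1+O\Big(\frac{\ln^{3/2}L}{\sqrt L}\Big)\right)\Psi_\alpha(\lambda,\tau).$$

*The upper bound holds for every $\mathcal X$, with a compression function that does not depend on $\tau$.*

Since $L\ge\ln\binom nk\ge\ln n$, the relative error vanishes even for $k=1$. The same function governs uniform convergence.

**Theorem 2.** *Under the conditions of Theorem 1,*

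$$\mathcal E_{\rm uc}(n,k)=\left(1+O\Big(\frac{\ln^{3/2}L}{\sqrt L}\Big)\right)\Psi_\alpha(\lambda,1).$$

*The upper bound again holds for every $\mathcal X$.*

Arbitrary learners require a second function. Put $K(\gamma)=\mathrm{kl}(\frac{1-\gamma}2\|\frac12)$. The ratio $(1-\gamma)/(2K(\gamma))$ decreases continuously from $\infty$ to $0$ on $(0,1]$. Hence, for $\lambda>0$ and $\tau\ge0$, there are unique $w>0$ and $\gamma\in(0,1]$ satisfying

$$w(1-\gamma)/2=\tau,\qquad wK(\gamma)=\lambda. \tag{2}$$

Set $\Phi(\lambda,\tau)=w\gamma/2$. We write $A\sim B$ when $A/B\to1$.

**Theorem 3.** *As $n/k\to\infty$, uniformly over $|\mathcal X|\ge n$ and $1/n\le\tau\le1$,*

$$\mathcal E_{\rm all}(n,k,\tau)\sim\Phi\big(\lambda,\min\{\tau,1/2\}\big).$$

*The lower bound holds even if the learner is given the marginal distribution of $X$.*

These theorems have the following explicit consequences. Part (a) sharpens the main theorem of Hanneke and Kontorovich (2019) under the same assumption on $\mathcal X$.

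**Corollary 4.**

*(a) If $|\mathcal X|\ge n$ and $n/k\to\infty$, then*

$$\mathcal E_{\rm all}(n,k,1)\sim\mathcal E_{\rm ag}(n,k,1)\sim\mathcal E_{\rm uc}(n,k)\sim\sqrt{\frac{k\ln(n/k)}{2n}}.$$

*In the remaining parts, $\mathcal X$ is infinite, $n\to\infty$ and $\tau\ge1/n$.*

*(b) For $k\le n/2$, both $\mathcal E_{\rm ag}(n,k,1)$ and $\mathcal E_{\rm uc}(n,k)$ equal*

$$\sqrt{\frac{H(k/n)}2}+\frac k{2n}+O\Big(\lambda^{3/2}+\frac{\ln^{3/2}L}{\sqrt n}\Big).$$

*(c) If $k\le an$ and $\tau=o(\lambda)$, then $\mathcal E_{\rm ag}(n,k,\tau)\sim1-(1-\alpha)\alpha^{\alpha/(1-\alpha)}$.*

*(d) If $k=o(n)$, the rates are asymptotic to the following.*

| Noise level | $\mathcal E_{\rm ag}(n,k,\tau)$ | $\mathcal E_{\rm all}(n,k,\tau)$ |
|---|---|---|
| $\tau=o(\lambda)$ | $\lambda$ | $\lambda/(2\ln2)$ |
| $\lambda=o(\tau)$ and $\tau\le1/2$ | $\sqrt{2\tau(1-\tau)\lambda}$ | $\sqrt{\tau\lambda}$ |
| $\tau\ge1/2$ | $\sqrt{\lambda/2}$ | $\sqrt{\lambda/2}$ |

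We do not determine the exact asymptotics of $\mathcal E_{\rm all}$ for $k$ proportional to $n$, and we do not claim that the error term in Theorem 1 is optimal.

The proofs begin with three lemmas. For $q\ge0$ and $p\in[0,1]$, let

$$d(q,p)=\sup_{t\ge0}\big\{-tq-\ln(1-p+pe^{-t})\big\}. \tag{3}$$

This equals $\mathrm{kl}(q\|p)$ for $q\le p$ and is zero otherwise. It is jointly convex and nonincreasing in $q$. In the first lemma, $\alpha\in[0,1)$ and $\lambda$ are free parameters, and $\Psi=\Psi_\alpha$.

**Lemma 5.**

*(i) $\Psi$ is nonnegative, nondecreasing and concave on $[0,\infty)^2$. In particular, $\Psi(c\lambda,c\tau)\le c\Psi(\lambda,\tau)$ for $c\ge1$. Its value is unchanged if $\mathrm{kl}$ is replaced by $d$ and the constraint $q\le p$ is dropped.*

*(ii) Every feasible pair has $p\le2(\tau+\lambda)/(1-\alpha)$. For $\tau\le1$ and bounded $\lambda$, we have $\Psi(\lambda,\tau)\gtrsim\sqrt{\lambda\tau}+\lambda$.*

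*(iii) For $\lambda>0$, $\delta\ge0$ and $u>1$,*

$$\Psi(\lambda,\tau+\delta)\le\frac{1+(\delta/\lambda)\ln u}{1-1/u}\,\Psi(\lambda,\tau).$$

*(iv) Suppose $\alpha\le\lambda\le1$ and $\alpha\le1/2$. Then $\Psi(\lambda,1)=\sqrt{\lambda/2}+\alpha/2+O(\lambda^{3/2})$. If also $\lambda=o(\tau)$ and $\tau\le1/2$, then $\Psi(\lambda,\tau)\sim\sqrt{2\tau(1-\tau)\lambda}$.*

*Proof.* (i) The feasible quadruples $(q,p,\lambda,\tau)$ form a convex set, and $q=p=0$ is always feasible. For the last assertion, a pair with $q>p$ is improved by lowering $q$ to $p$.

(ii) When $q<p$ and the divergence is finite,

$$\mathrm{kl}(q\|p)=\int_q^p\frac{x-q}{x(1-x)}\,dx=\frac{(p-q)^2}{2v(1-v)}\quad\text{for some }v\in[q,p]. \tag{4}$$

Thus $p-2q\le(p-q)^2/p\le2\,\mathrm{kl}(q\|p)$, proving the first claim. For the second, take $q=\tau/4$ and $p=q+c(\sqrt{\lambda\tau}+\lambda)$, with a constant $c\le1/4$ small enough that $p\le1/2$. Then $p\ge c(\tau+\lambda)$, so

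$$\mathrm{kl}(q\|p)\le\frac{(p-q)^2}{p(1-p)}\le4c\lambda\le\lambda.$$

(iii) Concavity gives $\Psi(\lambda,\tau+\delta)-\Psi(\lambda,\tau)\le\Psi(\lambda,\delta)-\Psi(\lambda,0)$, so it suffices to treat $\tau=0$. Let $(q,p)$ be feasible for $(\lambda,\delta)$. Taking $t=\ln u$ in (3) shows that $(0,(1-1/u)p)$ is feasible for $(\lambda+\delta\ln u,0)$. Now apply (i).

(iv) By (4) and Cauchy–Schwarz, using $v(1-v)+(v-\frac12)^2=\frac14$, a feasible pair satisfies

$$p-q+\alpha q\le\sqrt{\frac{2\lambda v(1-v)}{1-\alpha}}+\alpha v\le\frac\alpha2+\frac12\sqrt{\frac{2\lambda}{1-\alpha}+\alpha^2}.$$

Conversely, (4) shows that $p=\frac12$, $q=\frac12-\sqrt{\lambda/(2+4\lambda)}$ is feasible. These two bounds give the expansion.

If $\lambda=o(\tau)$, then (ii) and (4) give $p-q=O(\sqrt{\lambda\tau})=o(\tau)$, whence $v\le(1+o(1))\tau$. The first inequality in the last display then gives the upper bound. The pair with $q=\tau$ and $\mathrm{kl}(q\|p)=\lambda$ gives the lower bound. ∎

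Let $N_I$ be the number of errors of $h_I$ at indices *outside* $I$. Let $I^*$ minimize $R(h_I)$, with ties broken by a fixed order on index sets. The usual analysis pays for a union bound twice, once for the learner and once for $I^*$. The next lemma removes the second payment. It uses the fact that deleting examples outside $I^*$ does not change $I^*$. This is the property underlying the results on stable compression cited above, although here $\rho$ and $\kappa$ are arbitrary.

**Lemma 6.** *For all $\rho$ and $P$,*

$$\mathbf EN_{I^*}\le n\mathbf ER^*+29\sqrt{n\mathbf ER^*+1}.$$

*Proof.* Write $N=N_{I^*}$, $U=nR^*+1$ and $b=\mathbf EU$. For an ordered $m$-tuple $J$ of distinct indices, let $I_J$ be the best index set avoiding $J$, with the same tie-breaking. The classifier $h_{I_J}$ is independent of the examples in $J$, and $I_J=I^*$ whenever $J$ avoids $I^*$. Counting tuples of errors outside $I^*$ therefore gives

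$$\mathbf E\frac{N(N-1)\cdots(N-m+1)}{U^m}\le\sum_J\mathbf E\left(\frac{R(h_{I_J})}{nR(h_{I_J})+1}\right)^m\le1.$$

Hence $W_m=(N-m+1)_+/U$ satisfies $\mathbf EW_m^m\le1$. For $m\ge4$, the binomial theorem gives $W_m^m\ge(m/4)^4(W_m-1)_+^4$. Consequently,

$$\|(W_m-1)_+\|_4\le4/m,\qquad N-U\le m-1+U(W_m-1)_+.$$

Let $F_0=\{U<4b\}$ and $F_j=\{4^jb\le U<4^{j+1}b\}$ for $j\ge1$, so that $\mathbf P(F_j)\le4^{-j}$. On $F_j$ use $m=\lceil2^{j+2}\sqrt b\rceil$. By Hölder's inequality,

$$\mathbf E[(N-U)\mathbf 1_{F_j}]\le4^{-3j/4}\Big(m-1+\frac{4^{j+2}b}m\Big)\le8\cdot2^{-j/2}\sqrt b.$$

Summing over $j$ gives $\mathbf EN\le b+28\sqrt b$, which implies the claim. ∎

The lower bounds use a list form of the strong converse for channel coding. The Hölder argument follows Arimoto (1973).

**Lemma 7.** *Let $P_1,\dots,P_M,Q$ be distributions on a finite set, with $P_\theta\le BQ$ and $\mathrm{KL}(P_\theta\|Q)\le D$ for every $\theta$. Draw $\theta$ uniformly from $[M]$ and then draw $Z$ from $P_\theta^n$. If $\Lambda(Z)\subseteq[M]$ is a possibly randomized list of size at most $\ell$, then for every $s>0$,*

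$$\mathbf P(\theta\in\Lambda(Z))\le\Big(\frac\ell M\exp\{(1+s)B^snD\}\Big)^{s/(1+s)}.$$

*Proof.* For $0\le x\le B$,

$$x^{1+s}-1-(1+s)(x-1)\le s(1+s)B^s(x\ln x-x+1).$$

Indeed, both sides and their derivatives vanish at $1$, and their second derivatives are ordered on $(0,B]$. Substituting $x=dP_\theta/dQ$ and integrating gives

$$\mathbf E_Q(dP_\theta/dQ)^{1+s}\le\exp\{s(1+s)B^sD\}.$$

If $Z$ is instead drawn from $Q^n$ independently of $\theta$, the event $\theta\in\Lambda(Z)$ has probability at most $\ell/M$. Change measure and apply Hölder's inequality with exponents $1+s$ and $(1+s)/s$. ∎

In all constructions below, classifiers predict $0$ wherever they are left unspecified, and $\rho$ returns $h_1$ on unspecified inputs.

**Proof of Theorem 1.** Constants may depend on $a$, and $n$ is sufficiently large. We have $\ln n\le L\le n$. Also $k=O(L)$, since $L\ge k\ln(1/a)$, and $\lambda\le L\tau$, since $\tau\ge1/n$.

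*Upper bound.* Let $\kappa$ select a set $\hat I$ minimizing $N_I$. Given the examples in $I$, the variable $N_I$ is binomial with parameters $n-|I|$ and $R(h_I)$. Define

$$T=\max_{|I|\le k}\left[(n-|I|)\,d\Big(\frac{N_I}{n-|I|},R(h_I)\Big)-nH(|I|/n)\right]_+.$$

Chernoff's bound and $\binom nj\le e^{nH(j/n)}$ give $\mathbf P(T>t)\le(k+1)e^{-t}$. Thus $\mathbf ET\le1+\ln(k+1)=O(\ln L)$. The function $H(x)/(1-x)$ is nondecreasing, because $H$ is concave and $H(1)=0$. Since $d$ is nonincreasing in its first argument, every $I$ satisfies

$$(1-\alpha)\,d\Big(\frac{N_I}{n-k},R(h_I)\Big)\le\lambda+\frac Tn. \tag{5}$$

Suppose $\tau_P:=\mathbf ER^*\le\tau$. Put

$$p=\mathbf ER(h_{\hat I}),\qquad q=\frac{\mathbf EN_{\hat I}}{n-k},\qquad\delta=42\sqrt{\tau/n}.$$

By (5) and Jensen's inequality, $(1-\alpha)d(q,p)\le\lambda+\mathbf ET/n$. By $N_{\hat I}\le N_{I^*}$ and Lemma 6, $(1-\alpha)q\le\tau_P+\delta$. Lemma 5(i) now gives

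$$p-\tau_P\le\Psi_\alpha(\lambda+\mathbf ET/n,\ \tau+\delta)+\delta.$$

Observe that $\delta=42\sqrt{\lambda\tau/L}\le21(\tau+\lambda)/\sqrt L$. By Lemma 5(i), followed by Lemma 5(iii) with $u=L$, the first term is at most

$$\Big(1+\frac{21}{\sqrt L}\Big)\Psi_\alpha\Big(\lambda,\tau+\frac{21\lambda}{\sqrt L}\Big)\le\Big(1+O\Big(\frac{\ln L}{\sqrt L}\Big)\Big)\Psi_\alpha(\lambda,\tau).$$

By Lemma 5(ii), $\delta=O(\Psi_\alpha(\lambda,\tau)/\sqrt L)$. This proves the upper bound.

*Lower bound.* As in Hanneke and Kontorovich (2019), the retained points serve as the name of a classifier. In place of their embedded VC class, we hide one good classifier among nearly $n^k$ independent bad ones. Each classifier has a set of marked points on which it is correct, and $k$ such points will usually identify it.

Write $\Psi=\Psi_\alpha(\lambda,\tau)$ and $\varepsilon=C_0\ln^{3/2}L/\sqrt L$, where $C_0\ge1$ is chosen below. Let $(q_0,p_0)$ attain $\Psi$, and set $(q,p)=(1-\varepsilon)(q_0,p_0)$. Convexity gives

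$$(1-\alpha)\,\mathrm{kl}(q\|p)\le(1-\varepsilon)\lambda. \tag{6}$$

Let

$$M=\lfloor n^k/L^2\rfloor,\qquad m=k+2\sqrt{k\ln L}+4\ln L.$$

Then $m=O(L)$, $m-k=O(\sqrt{L\ln L})$ and $m\le(1+a)n/2$. Since $L\le2k\ln n$, we also have $M\to\infty$ and $\ln M\ge k\ln n-2\ln L-1$.

Identify $\{0,1,*\}^M$ with a subset of $\mathcal X$, and put $h_\theta(x)=\mathbf 1[x_\theta=1]$. Let $\rho(S)=h_\theta$ for the least $\theta$ such that every point of $S$ has $x_\theta=*$, if there is one. Define distributions $\mu,\nu$ on $\{0,1,*\}$ by

$$\mu(*)=\frac1n,\quad\mu(1)=\Big(1-\frac1n\Big)p,\qquad\nu(*)=\frac mn,\quad\nu(1)=\Big(1-\frac mn\Big)q.$$

Under $P_\theta$, the label is $0$ and the coordinates of $X$ are independent, with law $\nu$ in coordinate $\theta$ and law $\mu$ elsewhere. Define $Q$ in the same way, with law $\mu$ in every coordinate.

Under $P_\theta$, we have $R(h_\theta)\le(1-\alpha)q\le(1-\varepsilon)\tau$. Every other $h_{\theta'}$ has risk $R(h_\theta)+g$, where

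$$g=\Big(1-\frac1n\Big)p-\Big(1-\frac mn\Big)q\ge(1-\varepsilon)\Psi-\frac1n\ge(1-2\varepsilon)\Psi.$$

The last step uses $\Psi\gtrsim L/n$.

We first show that $h_\theta$ can usually be reconstructed. Fewer than $k$ sample points have $x_\theta=*$ with probability at most $\exp\{-(m-k)^2/(2m)\}\le L^{-2}$. Otherwise, take the first $k$ such points. Their selection depends only on coordinate $\theta$, so they share a $*$ in another coordinate with probability at most $Mn^{-k}\le L^{-2}$. Thus $h_\theta$ is one of the $h_I$ with probability at least $1-2L^{-2}$. Lemma 5(ii) gives $p=O(L\tau)$, so

$$\mathbf ER^*\le(1-\varepsilon)\tau+2p/L^2\le\tau.$$

Hence every $P_\theta$ meets the noise constraint.

Next we show that no compression function finds $h_\theta$. Let $D=\mathrm{KL}(P_\theta\|Q)=\mathrm{KL}(\nu\|\mu)$. The chain rule gives

$$nD=f(m)+(n-m)\,\mathrm{kl}(q\|p),\qquad f(x)=x\ln x+(n-x)\ln\frac{n-x}{n-1}.$$

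We have

$$f(k)=k\ln n-L+(n-k)\ln\frac n{n-1}\le k\ln n-L+1,$$

and $f'(x)=\ln\frac{x(n-1)}{n-x}=O(\ln L)$ on $[k,m]$. Together with (6), this yields

$$nD\le k\ln n-\varepsilon L+O(\sqrt L\ln^{3/2}L).$$

Separately, $nD\le m\ln m+L=O(L\ln L)$.

The likelihood ratio $\nu/\mu$ is at most $\max\{m,1/\varepsilon\}\le B:=L^2$. For $s=(L\ln L)^{-1/2}$ we have $(1+s)B^s=1+O(s\ln L)$. Combining the two estimates on $nD$,

$$(1+s)B^snD-\ln M\le-\varepsilon L+C_1\sqrt L\ln^{3/2}L,$$

where $C_1$ does not depend on $C_0$. Choose $C_0=C_1+4$. For uniform $\theta$, Lemma 7 with $\ell=1$ shows that any compression function leads to $h_\theta$ with probability at most

$$\exp\{-(s/2)\cdot4\sqrt L\ln^{3/2}L\}=L^{-2}.$$

So, with probability at least $1-3L^{-2}$, the classifier $h_\theta$ is available but is not selected. The excess risk is $g$ on this event and is always nonnegative. Some $P_\theta$ therefore gives expected excess risk at least $(1-3L^{-2})(1-2\varepsilon)\Psi$. ∎

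**Proof of Theorem 2.** Since $\hat R(h_I)\ge N_I/n$, inequality (5) and Lemma 5(i) give

$$R(h_I)-\hat R(h_I)\le\Psi_\alpha(\lambda+T/n,1)\le(1+T/L)\Psi_\alpha(\lambda,1)$$

for every $I$. The same argument for $1-\rho$ bounds the opposite deviation, with a variable $T'$ in place of $T$. The upper bound follows from $\mathbf E(T+T')=O(\ln L)$.

For the lower bound, use the preceding construction with $\tau=1$, and let $\hat h$ minimize $\hat R(h_I)$. When $h_\theta$ is available but is not selected,

$$R(\hat h)-\hat R(\hat h)\ge g+R(h_\theta)-\hat R(h_\theta).$$

Since $\mathbf E|R(h_\theta)-\hat R(h_\theta)|\le1/(2\sqrt n)$, we obtain $\mathcal E_{\rm uc}(n,k)\ge(1-3L^{-2})g-1/(2\sqrt n)$. The last term is $O(\Psi_\alpha(\lambda,1)/\sqrt L)$ by Lemma 5(ii). ∎

For Theorem 3 we must name $e^{(1-o(1))L}$ classifiers using a domain of only $n$ points. We use the pairwise independence of random subset sums, a device going back to Erdős and Rényi (1965).

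**Lemma 8.** *Fix $\varepsilon\in(0,1)$, let $n/k$ be sufficiently large, and put $M=\lceil e^{(1-\varepsilon/4)L}\rceil$. Let $\pi$ be a distribution on a finite set $V$ with at least $\lfloor n/2\rfloor$ points of mass at least $1/n$. There is a map $\chi$ from the $k$-subsets of $V$ to $[M]$ with the following property. For each $\theta\in[M]$, with probability at least $1-4L^{-2}$, a sample of size $n$ from $\pi$ contains a set $S$ with $\chi(S)=\theta$.*

*Proof.* Let $r=\lceil n/10\rceil$. Until $r$ distinct points have appeared, each draw is new with conditional probability at least $1/3$. By Hoeffding's inequality, fewer than $r$ distinct points appear with probability at most $e^{-n/10}\le L^{-2}$.

Choose $\xi:V\to\mathbb Z/2M\mathbb Z$ uniformly at random. The sums $\sum_{v\in S}\xi(v)$ over distinct $k$-sets $S$ are uniform and pairwise independent, because each of two such sets contains a point absent from the other. By Chebyshev's inequality, the $k$-subsets of $r$ given points miss a given residue with probability at most $2M/\binom rk$. This is at most $L^{-2}$, since

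$$\ln\binom rk\ge k\ln\frac n{10k}=(1-o(1))L.$$

Thus, for some fixed $\xi$, the probability that the sample misses a residue is at most $2L^{-2}$ on average over residues. At least $M$ residues are then each missed with probability at most $4L^{-2}$. Number $M$ of these by $[M]$. Let $\chi(S)$ be the number assigned to the sum of $S$, or $1$ if that sum has no number. ∎

**Proof of Theorem 3.** Here $L\to\infty$, $L=o(n)$ and $k=o(L)$. By (2), $\Phi(\lambda,\tau)=\lambda\varphi(\tau/\lambda)$ for a positive continuous function $\varphi$ on $[0,\infty)$. Since $K(1)=\ln2$ and $K(\gamma)\sim\gamma^2/2$ as $\gamma\to0$,

$$\varphi(0)=\frac1{2\ln2},\qquad\varphi(x)\sim\sqrt x\quad(x\to\infty). \tag{7}$$

It follows that $\Phi(\lambda,\tau)\asymp\sqrt{\lambda\tau}+\lambda$. It also follows that $\ln\varphi(x)$ is a uniformly continuous function of $\ln(1+x)$, so

$$\Phi(\lambda',\tau')\sim\Phi(\lambda,\tau)\quad\text{if }\lambda'\sim\lambda\text{ and }\tau'-\tau=o(\tau+\lambda). \tag{8}$$

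We may assume $\tau\le1/2$. For larger $\tau$, the lower bound follows by monotonicity. The upper bound follows from Theorem 1, since $\Psi_\alpha(\lambda,1)\sim\sqrt{\lambda/2}\sim\Phi(\lambda,1/2)$.

*Lower bound.* We use nearly orthogonal classifiers at a sample size just too small to identify the best one. The learner then cannot even correlate with it. This is the "all-or-nothing" behavior studied by Niles-Weed and Zadik (2020) in Gaussian models.

Fix $\varepsilon\in(0,1/2)$, take $M$ from Lemma 8, and let $(w,\gamma)$ solve (2). Write $\Phi=\Phi(\lambda,\tau)$. Since $w=2\tau+2\Phi\le1+o(1)$, the number $v=(1-\varepsilon)w$ is eventually below $1$. Choose disjoint sets $A,A'\subseteq\mathcal X$ of size $\lfloor n/2\rfloor$. Let $\pi$ spread mass $v$ evenly over $A$ and mass $1-v$ evenly over $A'$. One of these sets has mass at least $1/2$, so Lemma 8 supplies a map $\chi$.

Use the normalized inner product on $\mathbb R^A$. There are $\sigma_1,\dots,\sigma_M\in\{-1,1\}^A$ whose pairwise inner products are at most $\varepsilon^2/2$. Indeed, a random choice fails with probability at most $M^2e^{-|A|\varepsilon^4/8}=o(1)$. Let $h_\theta=(1+\sigma_\theta)/2$ on $A$, and define $\rho(S)=h_{\chi(S)}$, ignoring labels.

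Under $P_\theta$, draw $X$ from $\pi$. On $A'$ the label is $0$. On $A$ it is $h_\theta(X)$, flipped with probability $(1-\gamma)/2$. Then $R(h_\theta)=(1-\varepsilon)\tau$, and every classifier $h$ satisfies

$$R(h)-R(h_\theta)\ge(1-\varepsilon)\,\Phi\cdot\big(1-\langle2h-1,\sigma_\theta\rangle\big)\ge0. \tag{9}$$

The first inequality is an equality if $h$ vanishes on $A'$. By Lemma 8 and $\Phi=O(L\tau)$,

$$\mathbf ER^*\le R(h_\theta)+8\Phi/L^2\le\tau. \tag{10}$$

Given the output $\hat h$ of any learner, form the list $\Lambda=\{\theta:\langle2\hat h-1,\sigma_\theta\rangle\ge\varepsilon\}$. As in the Johnson bound, Cauchy–Schwarz gives

$$|\Lambda|^2\varepsilon^2\le\Big\|\sum_{\theta\in\Lambda}\sigma_\theta\Big\|^2\le|\Lambda|+|\Lambda|^2\varepsilon^2/2,$$

so $|\Lambda|\le2/\varepsilon^2$.

Let $Q$ have marginal $\pi$, fair labels on $A$, and label $0$ on $A'$. Then $P_\theta\le2Q$ and $\mathrm{KL}(P_\theta\|Q)=vK(\gamma)=(1-\varepsilon)\lambda$. Fix $s>0$ with $(1+s)2^s(1-\varepsilon)\le1-\varepsilon/2$. For uniform $\theta$, Lemma 7 gives

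$$\mathbf P(\theta\in\Lambda)\le\big(2\varepsilon^{-2}e^{-\varepsilon L/4}\big)^{s/(1+s)}=o(1).$$

By (9) and (10), the expected excess risk, averaged over $\theta$, is at least $((1-\varepsilon)^2-o(1))\Phi$. The marginal does not depend on $\theta$, and $\varepsilon$ is arbitrary, so the lower bound follows.

*Upper bound.* We use the exponential-weights rule of Vovk (1990) and Cesa-Bianchi et al. (1997), with a transductive online-to-batch conversion as in the latter paper.

Fix $\gamma\in(0,1)$ and $\beta=(1-\gamma)/(1+\gamma)$. Give each of $G$ experts initial weight $1$, and multiply its weight by $\beta$ whenever it errs. In a given round, let $r_y$ be the fraction of the weight on experts that do not predict $y$, and put $\Delta_y=-\ln(1-(1-\beta)r_y)$. Since $r_0+r_1=1$, convexity gives $\Delta_0+\Delta_1\ge2\ln(1+\gamma)$.

Predict $1$ with probability $\Delta_0/(\Delta_0+\Delta_1)$. If the label is $y$, the error probability is at most $\Delta_y/(2\ln(1+\gamma))$, while the logarithm of the total weight falls by $\Delta_y$. If some expert makes $b$ errors, the expected number of errors is therefore at most

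$$\frac{\ln G+b\ln(1/\beta)}{2\ln(1+\gamma)}=b+\frac{\ln G-b\ln(1-\gamma^2)}{2\ln(1+\gamma)}. \tag{11}$$

To predict at a test point $X_{n+1}$, take one expert $\rho(\{(X_i,y_i):i\in I\})$ for each $I\subseteq[n+1]$ with $|I|\le k$ and each $y\in\{0,1\}^I$. Choose $t$ uniformly from $\{0,\dots,n\}$, update the weights on $Z_1,\dots,Z_t$, and predict as above. One shared uniform random variable turns these predictions into a random classifier.

The multiset of experts is symmetric in $X_1,\dots,X_{n+1}$. Exchanging $Z_{t+1}$ and $Z_{n+1}$ shows that the expected risk equals the expected fraction of errors of the online rule on $Z_1,\dots,Z_{n+1}$. One of the experts is $h_{I^*}$, which makes at most $N_{I^*}+k+1$ errors on that sequence. Put

$$\lambda'=\frac kn\ln\frac{2e(n+1)}k,\qquad\delta=\frac{k+1+42\sqrt{n\tau}}n.$$

Then $\ln G\le n\lambda'$. If $\mathbf ER^*\le\tau$, Lemma 6 and (11) give

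$$\mathbf E[R(\hat h)-R^*]\le\delta+\frac{\lambda'-(\tau+\delta)\ln(1-\gamma^2)}{2\ln(1+\gamma)}.$$

Choose $\gamma$ by solving (2) for $(\lambda',\tau+\delta)$. The identity

$$K(\gamma)-\tfrac{1-\gamma}2\ln(1-\gamma^2)=\gamma\ln(1+\gamma)$$

shows that the last fraction equals $\Phi(\lambda',\tau+\delta)$. Finally, $\lambda'\sim\lambda$ and $\delta=o(\sqrt{\lambda\tau}+\lambda)$, so (8) completes the proof. ∎

**Proof of Corollary 4.** Comparing an empirical risk minimizer with $h_{I^*}$ and using Lemma 6 gives

$$\mathcal E_{\rm all}(n,k,1)\le\mathcal E_{\rm ag}(n,k,1)\le\mathcal E_{\rm uc}(n,k)+\frac{k+29\sqrt{n+1}}n.$$

When $k=o(n)$, the last term is $o(\sqrt\lambda)$ and $\lambda\sim\alpha\ln(1/\alpha)$. Part (a) now follows from Theorem 3, the upper bound in Theorem 2, and Lemma 5(iv).

Part (b) follows from Theorems 1 and 2 and Lemma 5(iv), since $\alpha\le H(\alpha)$ for $\alpha\le1/2$. For (c), Lemma 5(iii) with $u=\lambda/\tau$ gives

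$$\Psi_\alpha(\lambda,\tau)\sim\Psi_\alpha(\lambda,0)=1-e^{-H(\alpha)/(1-\alpha)},$$

which is the stated expression. Part (d) follows from (c), Lemma 5(iv), (7) and monotonicity in $\tau$. ∎

## 3 Order-Dependent Compression Schemes

Suppose now that $\rho$ receives a sequence of at most $k$ examples. As in Hanneke and Kontorovich (2019), indices may repeat, so $I$ ranges over $\bigcup_{j\le k}[n]^j$. Denote the resulting quantities by $\mathcal E^o_{\rm ag}$, $\mathcal E^o_{\rm uc}$ and $\mathcal E^o_{\rm all}$. Those authors proved that $\mathcal E^o_{\rm ag}(n,k,1)$ and $\mathcal E^o_{\rm uc}(n,k)$ have order $\sqrt{k\ln n/n}$ when $|\mathcal X|\ge n\ge ck\ln n$, for a large constant $c$.

The exact rates are given by the same two functions as before. In this section, put

$$L=k\ln n,\qquad\lambda=L/n.$$

**Theorem 9.** *Let $\mathcal X$ be infinite, and let $n\to\infty$ with $\lambda$ bounded. Uniformly over $1/n\le\tau\le1$,*

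$$\mathcal E^o_{\rm ag}(n,k,\tau)\sim\Psi_0(\lambda,\tau),\qquad\mathcal E^o_{\rm uc}(n,k)\sim\Psi_0(\lambda,1).$$

**Theorem 10.** *Let $n\to\infty$ and $\lambda\to0$. Uniformly over $|\mathcal X|\ge n$ and $1/n\le\tau\le1$,*

$$\mathcal E^o_{\rm all}(n,k,\tau)\sim\Phi\big(\lambda,\min\{\tau,1/2\}\big).$$

In particular, the leading constant is again $1/\sqrt2$.

**Corollary 11.** *Under the conditions of Theorem 10,*

$$\mathcal E^o_{\rm all}(n,k,1)\sim\mathcal E^o_{\rm ag}(n,k,1)\sim\mathcal E^o_{\rm uc}(n,k)\sim\sqrt{\frac{k\ln n}{2n}}.$$

**Proof of Theorem 9.** We first adapt two lemmas. Let $|I|$ be the number of distinct indices in $I$, and let $N_I$ count errors at the other indices. Lemma 6 and its proof are unchanged.

Lemma 8 holds for large $n$ with the present $L$ and a map $\chi:V^k\to[M]$. To see this, use the sums $\sum_{j=1}^k\xi_j(v_j)$, where $\xi_1,\dots,\xi_k$ are independent uniformly random functions into $\mathbb Z/2M\mathbb Z$. Two distinct sequences differ at some position, so their sums are independent and uniform. From $r=\lceil n/10\rceil$ distinct points one can form $r^k=e^{(1-o(1))L}$ sequences. Also $e^{-n/10}\le L^{-2}$, since $L=O(n)$. The rest of that proof applies as written.

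*Upper bounds.* In the definition of $T$, replace $nH(|I|/n)$ by $L$. There are at most $(k+1)e^L$ index sequences, so the tail bound on $T$ and inequality (5) still hold, with $\alpha=k/n$. The remaining steps use only $L\to\infty$, $k=O(L)$ and $\lambda=O(1)$. They give the upper bounds of Theorems 1 and 2 with the present $\lambda$, for every $\mathcal X$. By the definition of $\Psi$ and Lemma 5(i),

$$\Psi_\alpha(\lambda,\tau)\le\Psi_0\Big(\frac\lambda{1-\alpha},\frac\tau{1-\alpha}\Big)+\alpha\le\frac{\Psi_0(\lambda,\tau)}{1-\alpha}+\alpha.$$

Since $\alpha=\lambda/\ln n$, Lemma 5(ii) shows that this is $(1+o(1))\Psi_0(\lambda,\tau)$.

*Lower bounds.* Fix $\varepsilon\in(0,1/2)$, and take $M$ and $\chi$ as above for the uniform distribution on $V=[n]$. Let $(q,p)$ be $1-\varepsilon$ times a pair attaining $\Psi_0(\lambda,\tau)$. Identify $[n]\times\{0,1\}^M$ with a subset of $\mathcal X$, and put $h_\theta(v,x)=x_\theta$. On a sequence whose first components are $v_1,\dots,v_k$, let $\rho$ return $h_{\chi(v_1,\dots,v_k)}$.

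Under $P_\theta$, the label is $0$ and all components are independent. The first component is uniform, $x_\theta$ is Bernoulli$(q)$, and the other bits are Bernoulli$(p)$. Under $Q$, all bits are Bernoulli$(p)$.

The classifier $h_\theta$ beats each of the others by $p-q=(1-\varepsilon)\Psi_0(\lambda,\tau)$, and it is available with probability at least $1-4L^{-2}$. Since $p=O(L\tau)$,

$$\mathbf ER^*\le(1-\varepsilon)\tau+4p/L^2\le\tau.$$

Moreover, $P_\theta\le Q/\varepsilon$ and $\mathrm{KL}(P_\theta\|Q)\le(1-\varepsilon)\lambda$. Apply Lemma 7 with $\ell=1$ and a fixed $s>0$ such that $(1+s)\varepsilon^{-s}(1-\varepsilon)\le1-\varepsilon/2$. For uniform $\theta$, any compression function leads to $h_\theta$ with probability $o(1)$. Hence

$$\mathcal E^o_{\rm ag}(n,k,\tau)\ge(1-\varepsilon-o(1))\Psi_0(\lambda,\tau).$$

Applying this construction to empirical risk minimization, as in Theorem 2, gives the same bound for $\mathcal E^o_{\rm uc}(n,k)$ with $\tau=1$. Finally, let $\varepsilon\to0$. ∎

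**Proof of Theorem 10 and Corollary 11.** Again $L\to\infty$, $L=o(n)$ and $k=o(L)$. The lower-bound proof of Theorem 3 applies with the ordered map $\chi$.

For the upper bound with $\tau\le1/2$, index the experts by sequences of at most $k$ elements of $[n+1]\times\{0,1\}$. Their multiset is symmetric in the sample points, and their number is at most $(k+1)(2n+2)^k=e^{(1+o(1))L}$. The proof of Theorem 3 therefore applies with $\lambda'=n^{-1}\ln\big((k+1)(2n+2)^k\big)\sim\lambda$. For $\tau\ge1/2$, use the upper bound in Theorem 9 together with Pinsker's inequality, which gives $\Psi_0(\lambda,1)\le\sqrt{\lambda/2}$.

The chain of inequalities in the proof of Corollary 4(a) also holds for ordered schemes, and yields Corollary 11. ∎
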